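# Optimal Rates for Multilevel Optimization under Levelwise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for multilevel optimization are usually analyzed through a Lipschitz constant of the leader's gradient. Gu and Chen (2024) assume less: the leader's objective and the best responses have first and second derivatives bounded by $J$ in each level's variable separately. They state the rate $O(n^nJ^{n+1}/N)$ for $n$ levels and $N$ gradient steps. This paper determines the true complexity under these derivative bounds, up to absolute constants in the depth, the bound $J$ and the accuracy. The exponential dependence on depth is $(1+J)^{2n}$, and the rate $1/N$ is unattainable. For fixed $n$ and $J$, constant-step gradient descent needs $\Theta(\epsilon^{-2}\log(1/\epsilon))$ steps to find an $\epsilon$-stationary point, while the optimal dimension-free complexity is $\Theta(\epsilon^{-2}\sqrt{\log(1/\epsilon)})$. A restarted heavy-ball method attains this bound. The matching lower bound holds for randomized algorithms that see derivatives of every order, even when the followers are known quadratics.

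## 1 Introduction

In multilevel optimization, players move in a fixed order and each anticipates the responses of those who follow. The model is used in hyperparameter tuning, adversarial learning and sequential games [1, 2]. A gradient method substitutes the responses into the leader's objective and differentiates the resulting function $F$. Its efficiency depends on how much smoothness survives this substitution.

Most analyses bound all second derivatives, including those that mix different levels [3, 4]. Gu and Chen [1, Theorem 4.2] bound only the first derivatives and the *unmixed* second derivatives. We call this levelwise smoothness. In single-level optimization such bounds are enough for an $O(\epsilon^{-2})$ guarantee, because one can update one block at a time. A leader cannot do so, since every follower moves when the leader does.

This paper determines what that restriction costs. Let $\Delta$ bound the initial gap, and put

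$$W=(1+J)^{n-1},\qquad \ell=J+\log(W/\epsilon).$$

The number of gradient evaluations needed to reach $\|\nabla F\|\le\epsilon$ is as follows.

| Setting | Evaluations, divided by $\Delta/\epsilon^2$ |
|---|---|
| Gradient descent, as stated in [1] | $O(n^nJ^{n+1})$ |
| Gradient descent with the best constant step | $\Theta(W^2\ell)$ |
| **Best possible algorithm** (lower bound for $\Delta\le J$) | $\Theta(W^2\sqrt{J\ell})$ |
| Gradient descent, if mixed derivatives are also bounded | $\Theta(W^2J)$ |

The simplest case already shows the effect. Suppose the gradient of $f(x,y)$ and the Hessian blocks $\nabla^2_{xx}f$ and $\nabla^2_{yy}f$ are bounded. Finding a stationary point of $f$ takes $O(\epsilon^{-2})$ queries. Finding one of $x\mapsto f(x,x)$ takes $\Theta(\epsilon^{-2}\sqrt{\log(1/\epsilon)})$.

We first show that first differences of $\nabla F$ lose a logarithm while second differences do not, and design an algorithm around this fact (Section 3). We then state the matching bounds (Section 4) and describe the hard instances (Section 5). All proofs are in Appendix A.

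## 2 Background

### 2.1 Mathematical Formulation of Multilevel Optimization

There are $n\ge2$ levels, with variables $x_i\in\mathbb R^{d_i}$ and objectives $f_i(x_1,\dots,x_n)$. For $i=n,\dots,2$, the *response* $r_i(x_1,\dots,x_{i-1})$ is the minimizer of $f_i$ over $x_i$ after all later responses have been substituted. We assume it is unique. Define

$$X_1(x)=x,\qquad X_i(x)=r_i(X_1(x),\dots,X_{i-1}(x)),\qquad F(x)=f_1(X(x)).$$

The leader is unconstrained and starts at $0$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F(x)\|\le\epsilon$.

Norms are Euclidean or induced operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Levelwise Smoothness

Let $J\ge1$, and let $D_j$ denote the derivative in block $j$. A $C^2$ map $\phi(x_1,\dots,x_k)$ is *$J$-regular* if

$$\|D_j\phi\|\le J\quad\text{and}\quad\|D_j^2\phi\|\le J\qquad\text{everywhere, for each } j.$$

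The class $\mathcal P(n,J,\Delta)$ consists of the problems in which $f_1,r_2,\dots,r_n$ are $J$-regular and $F(0)-\inf F\le\Delta$. For scalar levels and analytic objectives, these are the derivative assumptions of [1, Theorem 4.2], where $J$ is the largest of their constants.

### 2.3 Oracle Model

As in the convergence analysis of [1], our upper bounds count exact evaluations of $\nabla F$. Our general lower bound permits more. The algorithm is given $f_2,\dots,f_n$ in full. A query may ask for the value and all derivatives of $f_1$ at any point $(x_1,\dots,x_n)$. In particular, one query at $X(x)$ determines $\nabla F(x)$.

## 3 Gradient-based Optimization Algorithm under Levelwise Smoothness

### 3.1 The Regularity of the Multilevel Gradient

Write $\mathcal D_a\phi(x)=\phi(x+a)-\phi(x)$ and $\lambda(h)=1+\max\{0,\log(1/h)\}$. Note that $h\lambda(h)$ is nondecreasing. We begin with a single map.

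**Lemma 3.1.** *Let $\phi$ be $J$-regular, and let each of $a,b$ be supported on a single block. For every block $k$:*

*(a)* $\|\mathcal D_aD_k\phi\|\le3J\|a\|\,\lambda(\|a\|)$.

*(b)* $\|\mathcal D_a\mathcal D_bD_k\phi\|\le8J\sqrt{\|a\|\,\|b\|}$.

Propagating these estimates through the hierarchy gives the following.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that, with $Z=C_0JW^2$, every problem in $\mathcal P(n,J,\Delta)$ satisfies:*

*(a)* $\|\nabla F(x+v)-\nabla F(x)\|\le2W^2(J+6\lambda(h))\,h$ *whenever* $\|v\|\le h$.

*(b)* $\|\nabla F(x+v)-2\nabla F(x)+\nabla F(x-v)\|\le Z\|v\|$ *whenever* $\|v\|\le W^{-2}$.

*If the mixed second derivatives of $f_1,r_2,\dots,r_n$ are also bounded by $J$, then $\nabla F$ is $2JW^2$-Lipschitz.*

Part (b) is a Zygmund condition [5], and it contains no logarithm.

Set $\eta=1/(C_1W^2\ell)$, where $C_1\ge4C_0$ is a sufficiently large absolute constant. Then $Z\eta\le1/4$.

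**Lemma 3.3.** *Let $0<\epsilon\le1$.*

*(a) For $g=\nabla F(x)$,*
$$F(x-\eta g)\le F(x)-\eta\|g\|^2+\tfrac\eta2\max\{\|g\|,\epsilon\}^2.$$

*(b) For $\|v\|\le W^{-2}$,*
$$F(x+v)-F(x)\le\tfrac12\langle\nabla F(x)+\nabla F(x+v),v\rangle+\tfrac Z2\|v\|^2.$$

*(c) Let $m$ be a power of two. Let $x^0,\dots,x^{m-1}$ have mean $\bar x$ and consecutive distances at most $\nu$, where $m\nu\le W^{-2}$. Then*
$$\Big\|\nabla F(\bar x)-\frac1m\sum_k\nabla F(x^k)\Big\|\le \frac{Zm\nu}{4}.$$

### 3.2 A Restarted Heavy-Ball Method

**High-level idea.** The logarithm in Lemma 3.2(a) forces the small step $\eta$. However, the errors in Lemma 3.3(b) and (c) depend only on $Z$. Momentum can therefore accumulate for about $(Z\eta)^{-1/2}$ steps. If the velocity becomes large, a final gradient step certifies a large decrease. If it stays small, the mean of the iterates is stationary. The use of momentum one, together with a trapezoid inequality and an averaging inequality, follows Marumo and Takeda [6].

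**Algorithm.** Let $m$ be the largest power of two with $Z\eta m^2\le1/4$, and put $\nu=\eta m\epsilon/2$.

> **Algorithm 1.** Start from $x^0=0$.
>
> 1. Set $v^0=0$.
> 2. For $k=0,\dots,m-1$:
>    - Compute $g^k=\nabla F(x^k)$. If $\|g^k\|\le\epsilon$, return $x^k$.
>    - Set $v^{k+1}=v^k-\eta g^k$.
>    - If $\|v^{k+1}\|>\nu$, replace $x^0$ by $x^k-\eta g^k$ and go to step 1.
>    - Set $x^{k+1}=x^k+v^{k+1}$.
> 3. Return $\frac1m\sum_{k<m}x^k$.

## 4 Theoretical Analysis

### 4.1 Convergence of Gradient Descent

Consider the iteration $x^{k+1}=x^k-\beta\nabla F(x^k)$ with $x^0=0$.

**Theorem 4.1.** *Let $n\ge2$, $J\ge1$, $0<\epsilon\le1$ and $\Delta\ge\epsilon^2$.*

*(a) Take $\beta=\eta$ and $N\ge CW^2\ell\Delta/\epsilon^2$. On every problem in $\mathcal P(n,J,\Delta)$, one of the first $N$ iterates is $\epsilon$-stationary, and $\frac1N\sum_{k<N}\|\nabla F(x^k)\|^2\le2\epsilon^2$.*

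*(b) Suppose $\epsilon\le c$ and $\epsilon^2\le c\Delta$. For every $\beta>0$ there is a problem in $\mathcal P(n,J,\Delta)$ with scalar levels, analytic objectives, $F\ge0$ and $F(0)\le\Delta$, on which*
$$|F'(x^k)|\ge2\epsilon\qquad\text{for all } k\le cW^2\ell\Delta/\epsilon^2.$$
*If $\beta\ge96/(W^2\ell)$, the inequality holds for all $k$.*

*(c) On the subclass whose mixed second derivatives are also bounded by $J$, part (a) and the first assertion of (b) hold with $J$ in place of $\ell$. The step in (a) is then $1/(2JW^2)$.*

Since $\ell\to\infty$ as $\epsilon\to0$, every step size that depends only on $n$ and $J$ fails to converge on some analytic scalar problem. Thus [1, Theorem 4.2] does not hold as stated. Its proof treats the partial derivatives as $J$-Lipschitz along the curve $X$, which omits both the mixed derivatives and the speed of the curve.

Part (c) covers the reading in which mixed derivatives are meant to be bounded. The sharp factor is then $J(1+J)^{2n-2}$. For fixed $J$ this removes the growth $n^n$. For fixed $n$ it shows that the power of $J$ must be $2n-1$.

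### 4.2 Optimal Complexity for General Algorithms

**Theorem 4.2.** *Let $0<\epsilon\le1$ and $\Delta\ge\epsilon^2$. On every problem in $\mathcal P(n,J,\Delta)$, Algorithm 1 returns an $\epsilon$-stationary point after at most*
$$C\,W^2\sqrt{J\ell}\;\Delta/\epsilon^2$$
*evaluations of $\nabla F$.*

Our main result is that this cannot be improved.

**Theorem 4.3.** *Let $n\ge2$, $J\ge1$, $\epsilon\le c$ and $\epsilon^2/c\le\Delta\le J$. There are a dimension $d$ and fixed quadratic objectives $f_2,\dots,f_n$ with the following property. For every randomized algorithm that makes at most*
$$c\,W^2\sqrt{J\ell}\;\Delta/\epsilon^2$$
*queries, some $f_1\in C^\infty$ gives a problem in $\mathcal P(n,J,\Delta)$ on which the output is $\epsilon$-stationary with probability at most $1/10$.*

*If the algorithm is deterministic and uses derivatives up to a finite order, $f_1$ can be taken analytic.*

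For fixed $n$, $J$ and $\Delta$, the best guarantee on $\|\nabla F\|^2$ after $N$ evaluations is therefore $\Theta(\sqrt{\log N}/N)$. For constant-step gradient descent it is $\Theta(\log N/N)$.

## 5 Hard Instances

**The followers.** All our instances use

$$f_i=\tfrac12\|x_i-J(x_1+\dots+x_{i-1})\|^2,\qquad i=2,\dots,n.$$

Each follower's reduced Hessian is the identity, and each response is linear and $J$-regular. Put $u=x_n$ and $v=x_1+\dots+x_{n-1}$. At $X(x)$ we have

$$u=Ux,\qquad v=u/J,\qquad\text{where } U=J(1+J)^{n-2}\in[W/2,W].\tag{1}$$

Any $J$-regular function of $(u,v)$ defines a $J$-regular $f_1$. We write $\gamma=1+J^{-2}\in(1,2]$.

**The leader.** The classical function $uv\log(u^2+v^2)$ has bounded unmixed second derivatives and an unbounded mixed derivative. On the line (1), a regularized version with the sign reversed creates a well of curvature about $W^2\ell$. Gradient descent with a large step cycles in this well.

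For Theorem 4.3 we use the extra curvature to build stiff springs. We insert a relay of about $\sqrt{\ell/J}$ springs into each stage of a nonconvex chain. An algorithm must discover the relay one coordinate at a time, while the initial gap depends only on the number of stages.

Two cutoffs are needed, and both act on a logarithmic scale. One acts on the total stretch of all springs and keeps the gradient bounded. The other switches off each spring near zero, so that higher derivatives reveal nothing about later coordinates.

## 6 Related Work

Sato, Tanaka and Takeda [2] analyze multilevel problems in which the followers run finitely many gradient steps. Wang and Ma [3] treat chains of $M$ implicit responses with condition number $\kappa$ and obtain $O(\kappa^{2M+1}\epsilon^{-2})$ outer iterations. Chen, Ji and Zhang [4] prove condition-number lower bounds for bilevel problems. These works assume joint smoothness. The upper bound in Theorem 4.1(c) is a chain-rule estimate of the same kind as [3, Lemma 2.6].

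The failure of unmixed derivatives to control mixed ones is classical; see de Leeuw and Mirkil [7] for the uniform norm and Ornstein [8] for $L^1$. It is also classical that Zygmund-type regularity passes from separate variables to all variables [9]. Lemma 3.1 is an explicit form of that principle.

Restarted momentum methods for nonconvex problems were developed by Li and Lin [10] and by Marumo and Takeda [6]. The closest guarantee is the $O(\Delta\sqrt{LH_0}/\epsilon^2)$ term in [6], where $L$ bounds the Hessian and $H_0$ bounds its oscillation. Neither quantity is bounded on our class. Lemma 3.3 shows that second differences of the gradient can take the place of $H_0$.

Our lower bound builds on the chains, random rotations and soft projections of Carmon, Duchi, Hinder and Sidford [11]. They prove the tight bound $\Omega(L\Delta/\epsilon^2)$ for Lipschitz gradients, which Theorem 4.3 exceeds by an unbounded factor on the levelwise smooth class. Quadratic links inside nonconvex chains appear in [12, 13, 14, 4], and Zhang et al. [15] prove a randomized first-order lower bound for Lipschitz Hessians. Flattening links near zero follows Woodworth and Srebro [16]. The one-sided barrier that we call $\Gamma$ also appears in [17]. The new element is a relay whose stiffness comes from mixed derivatives and which hides its coordinates from derivatives of every order. We know of no earlier tight bound under levelwise smoothness.

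## 7 Conclusion

**Summary.** Under levelwise smoothness, constant-step gradient descent costs $\Theta(W^2\ell\Delta/\epsilon^2)$ evaluations, and the optimal method costs $\Theta(W^2\sqrt{J\ell}\,\Delta/\epsilon^2)$. The depth dependence stated in [1] improves to a single exponential, but its $1/N$ rate is out of reach for every algorithm in high dimension.

**Limitations and Future Directions.** Theorem 4.3 requires large dimension; for scalar levels we prove a lower bound only for gradient descent. When $\Delta>J$, Theorem 4.3 applies with $J$ in place of $\Delta$, so its dependence on $\Delta$ is not settled in that range. Algorithm 1 needs to know $n$, $J$ and $\epsilon$. We count exact gradients and do not address the cost of computing them.

## A Theoretical Proofs

### The proof of Lemma 3.1

Let $\hat a,\hat b$ be the unit vectors along $a,b$. Fix a unit vector $e$ in block $k$ and a unit vector $e'$ in the range. Put

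$$\varphi(t_1,t_2,t_3)=\langle e',\phi(x+t_1\hat a+t_2\hat b+t_3e)\rangle.$$

Then $|\partial_i\varphi|,|\partial_i^2\varphi|\le J$ for $i=1,2,3$.

Let $Q_i^h$ be the forward difference quotient in $t_i$ with step $h$. These operators commute and have norm at most $2/h$ on bounded functions. Since $Q_i^h\varphi(t)=\int_0^1\partial_i\varphi(t+\theta he_i)\,d\theta$,

$$|Q_i^h\varphi|\le J,\qquad|Q_i^h\varphi-\partial_i\varphi|\le Jh/2,\qquad\Big|\frac d{dh}Q_i^h\varphi\Big|\le J/2.$$

(a) We have $|Q_1^hQ_3^h\varphi|\le2J$ for $h\ge1$, and $|\frac d{dh}Q_1^hQ_3^h\varphi|\le2J/h$ for all $h$. Hence $|Q_1^hQ_3^h\varphi|\le2J\lambda(h)$. Replacing $Q_3^h$ by $\partial_3$ costs at most $J$. Take $h=\|a\|$ and multiply by $h$.

(b) By symmetry, assume $\alpha=\|a\|\ge\beta=\|b\|$. The quantity $Q_1^hQ_2^hQ_3^h\varphi$ tends to zero as $h\to\infty$, and its derivative in $h$ is bounded by $6J/h^2$. It is therefore bounded by $6J/\alpha$ at $h=\alpha$.

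Next, $|\frac d{dh}Q_1^\alpha Q_2^hQ_3^h\varphi|\le4J/(\alpha h)$, which we integrate over $[\beta,\alpha]$. Finally, replacing $Q_3^\beta$ by $\partial_3$ costs at most $2J/\alpha$. Thus

$$\alpha\beta\,|Q_1^\alpha Q_2^\beta\partial_3\varphi|\le8J\beta\big(1+\log\sqrt{\alpha/\beta}\big)\le8J\sqrt{\alpha\beta}.\qquad\blacksquare$$

### The proof of Lemma 3.2

Put $q=1+J$, $r_{n+1}=f_1$ and $X_{n+1}=F$. Let $w_1=1$ and $w_i=Jq^{i-2}$ for $i\ge2$. Then $1\le w_i\le q^{i-1}$, and $\sum_{k<i}w_k=q^{i-2}$ for $i\ge2$. The chain rule reads

$$DX_i=\sum_{k<i}P_{ik}\,DX_k,\qquad P_{ik}=(D_kr_i)\circ(X_1,\dots,X_{i-1}).\tag{2}$$

By induction, $\|DX_i\|\le w_i$.

We use the following fact for nonnegative numbers $y_i$ with $y_1=0$:

$$y_i\le J\sum_{k<i}y_k+Kq^{2i-4}\ \ (2\le i\le n+1)\quad\Longrightarrow\quad\sum_{k\le i}y_k\le2Kq^{2i-4}.\tag{3}$$

Indeed, the partial sums satisfy $Y_i\le qY_{i-1}+Kq^{2i-4}$, and $q\ge2$. At $i=n+1$ we have $q^{2i-4}=W^2$.

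(a) Write $\lambda=\lambda(h)$ and $L=J+6\lambda$. Change one argument of $D_kr_i$ at a time, using the unmixed bound for block $k$ and Lemma 3.1(a) for the other blocks. This gives

$$\|\mathcal D_vP_{ik}\|\le Jw_kh+3J\lambda h\sum_{j<i,\ j\ne k}w_j.\tag{4}$$

For indices below $i$ we have $\sum_k w_k^2\le q^{2i-4}$. Also $\sum_{j\ne k}w_jw_k\le2q^{2i-5}$, because one index of each pair is at most $i-2$. Hence $\sum_kw_k\|\mathcal D_vP_{ik}\|\le Lhq^{2i-4}$. By (2) and (3),

$$\sum_{k\le i}\|\mathcal D_vDX_k\|\le2Lh\,q^{2i-4}.\tag{5}$$

This proves (a). If the mixed derivatives are bounded by $J$, the right side of (4) can be replaced by $Jq^{i-2}h$, and (5) holds with $L=J$.

(b) Let $h=\|v\|\le W^{-2}$, and write $\mathcal SG=G(x+v)-2G(x)+G(x-v)$. Put $p_j=DX_j(x)v$, so that $\|p_j\|\le w_jh$. By (5),

$$X_j(x\pm v)=X_j(x)\pm p_j+\rho_j^\pm,\qquad\rho_1^\pm=0,\qquad\|\rho_j^\pm\|\le2Lq^{2j-4}h^2.$$

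By Lemma 3.1(a) and $\lambda(h^2)\le2\lambda$, deleting the remainders changes $\mathcal SP_{ik}$ by at most $CJ\lambda Lq^{2i-6}h^2$.

What remains is the second difference of $D_kr_i$ along $(p_1,\dots,p_{i-1})$. It is a sum, over $j,j'<i$, of translates of $\mathcal D_{p_j}\mathcal D_{p_{j'}}D_kr_i$. By Lemma 3.1(b), its norm is at most

$$8Jh\Big(\sum_{j<i}\sqrt{w_j}\Big)^2\le CJq^{i-2}h.$$

Now apply to (2) the identity

$$\mathcal S(PQ)=P\,\mathcal SQ+(\mathcal SP)Q+\sum_\pm(\mathcal D_{\pm v}P)(\mathcal D_{\pm v}Q).$$

By (4) and (5), the last terms contribute at most $CJ\lambda Lq^{3i-8}h^2$ in total. Therefore

$$\|\mathcal SDX_i\|\le J\sum_{k<i}\|\mathcal SDX_k\|+CJq^{2i-4}h\,(1+\lambda Lq^{i-4}h).$$

We have $L\le7J\lambda$, $q^{i-4}\le W/q^2$ and $W\le h^{-1/2}$. Hence $\lambda Lq^{i-4}h\le2\lambda^2\sqrt h\le C$. Applying (3) with $K=CJh$ finishes the proof. $\blacksquare$

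### The proof of Lemma 3.3

(a) We have $\lambda(\eta\epsilon)\le1+\log C_1+3\ell$. For large $C_1$, it follows that $2W^2(J+6\lambda(h))\le1/(2\eta)$ for all $h\ge\eta\epsilon$. Apply Lemma 3.2(a) with $h=\eta\max\{\|g\|,\epsilon\}$ and integrate along the step.

(b) Let $G(t)$ be $\langle\nabla F(x+tv),v\rangle$ minus its linear interpolant at $t=0,1$. Suppose $|G|$ attains its maximum $E$ on $[0,1]$ at $t$, and put $s=\min\{t,1-t\}$. One of $G(t\pm s)$ is zero, so Lemma 3.2(b) gives $2E\le E+Zs\|v\|^2$. Thus $E\le Z\|v\|^2/2$. Integrating over $[0,1]$ proves the claim.

(c) Merge the points along a binary tree. The means of two adjacent blocks of length $2^j$ are at distance at most $2^j\nu$. By Lemma 3.2(b), the gradient at their midpoint differs from the average of their gradients by at most $Z2^j\nu/4$. Average over the pairs at each height and sum over $0\le j<\log_2m$. $\blacksquare$

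### The proof of Theorem 4.1

(a) By Lemma 3.3(a), each step from a point that is not $\epsilon$-stationary decreases $F$ by more than $\eta\epsilon^2/2$. Summing the same lemma over all steps gives

$$\frac1N\sum_{k<N}\|\nabla F(x^k)\|^2\le\epsilon^2+\frac{2\Delta}{\eta N}.$$

Both assertions follow.

(b) We use the followers of Section 5 and three choices of leader.

*Small steps.* Take $f_1=\Delta(1+\sin(4\epsilon x_1/\Delta))$, which is $J$-regular. Then $|x^k|\le4k\beta\epsilon$, and $F'>2\epsilon$ on $|x|\le\Delta/(4\epsilon)$. Hence

$$F'(x^k)>2\epsilon\qquad\text{for }k\le\Delta/(16\beta\epsilon^2).\tag{6}$$

This settles the case $\beta<96/(W^2\ell)$.

*Large steps.* Suppose $\beta\ge4\pi/(JU^2)$. Choose an integer multiple $\theta$ of $\pi/(\beta\epsilon)$ in the interval $[JU^2/(4\epsilon),JU^2/(2\epsilon)]$. Take

$$f_1=\frac{2\epsilon}\theta\big(1+\sin(\theta u/U)\big).$$

This function is $J$-regular, and $F(0)\le8\epsilon^2\le\Delta$. We have $F'(0)=2\epsilon$, and the step $2\beta\epsilon$ is a multiple of the period $2\pi/\theta$. So $F'(x^k)=2\epsilon$ for all $k$.

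*Intermediate steps.* Suppose $96/(W^2\ell)\le\beta<4\pi/(JU^2)$. Put $x_*=\beta\epsilon$ and $\delta=Ux_*$. Then $\delta\le8\pi\epsilon/W\le\sqrt{\epsilon/W}$. Define

$$\omega(s)=\log\frac{1+s}{\delta^2+s},\qquad\phi(u,v)=\frac J6\Big[uv\,\omega(u^2+v^2)+\sqrt{1+u^2}-1\Big].$$

We have $0\le\omega\le s^{-1/2}$, $|\omega'|\le1/(s(1+s))$ and $|\omega''|\le s^{-2}$. With $s=u^2+v^2$, these give

$$|\partial_u(uv\omega)|=|v\omega+2u^2v\omega'|\le2,\qquad|\partial_u^2(uv\omega)|=|6uv\omega'+4u^3v\omega''|\le5.$$

The same bounds hold in $v$. Thus $\phi$ is analytic and $J$-regular. Its restriction to the line (1) is the even nonnegative function

$$G(x)=\tfrac16\Big[u^2\omega(\gamma u^2)+J\big(\sqrt{1+u^2}-1\big)\Big],\qquad u=Ux.$$

At $s=\gamma\delta^2$ we have $\omega\le2\log(1/\delta)$. Since $\delta$ is small, we also have $\omega+s\omega'\ge\log\frac1{3\delta^2}-1\ge\log(1/\delta)$. Consequently,

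$$G(x_*)\le\Lambda x_*^2,\qquad G'(x_*)\ge\Lambda x_*,\qquad\text{where }\Lambda=\frac{U^2}6\Big(2\log\frac1\delta+\frac J2\Big)\ge\frac{W^2\ell}{48}.$$

Hence $t=2\epsilon/G'(x_*)\le1$. Take $f_1=t\,\phi(u+\delta,v+\delta/J)$, so that $F(x)=tG(x+x_*)$. Then $F(0)\le2\beta\epsilon^2\le8\pi\epsilon^2\le\Delta$. The iterates alternate between $0$ and $-2x_*$, and $|F'|=2\epsilon$ at both points.

(c) By Lemma 3.2, $\nabla F$ is $2JW^2$-Lipschitz. The usual descent inequality then bounds the mean squared gradient by $4JW^2\Delta/N$. The two sinusoidal instances have no mixed derivatives. Use the second when $\beta\ge4\pi/(JU^2)$, and use (6) otherwise. $\blacksquare$

### The proof of Theorem 4.2

We have $m\nu\le\epsilon/(8Z)\le W^{-2}$, so Lemma 3.3 applies. If step 3 is reached, then $\sum_{k<m}g^k=-v^m/\eta$ and $\|v^m\|\le\nu$. By Lemma 3.3(c), the output has gradient norm at most $\epsilon/2+Zm\nu/4<\epsilon$.

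Suppose instead that a restart occurs at index $k$. Since $g^j=(v^j-v^{j+1})/\eta$, Lemma 3.3(b) gives, for $j<k$,

$$F(x^{j+1})-F(x^j)\le\frac{\langle v^j,v^{j+1}\rangle-\langle v^{j+1},v^{j+2}\rangle}{2\eta}+\frac{Z\nu^2}2.$$

Sum these inequalities. Then apply Lemma 3.3(a) at $x^k$, where $\|g^k\|>\epsilon$:

$$
\begin{aligned}
F(x^k-\eta g^k)-F(x^0)&\le-\frac{\langle v^k,v^{k+1}\rangle+\|v^k-v^{k+1}\|^2}{2\eta}+\frac{Zm\nu^2}2\\
&\le-\frac{\|v^{k+1}\|^2}{4\eta}+\frac{\nu^2}{8\eta}\le-\frac{\nu^2}{8\eta}.
\end{aligned}
$$

There are therefore at most $32\Delta/(\eta m^2\epsilon^2)$ restarts, and each pass uses at most $m$ gradients. Since $\frac14(Z\eta)^{-1/2}<m\le\sqrt{Z/\eta}$, the total is at most

$$m+128\sqrt{Z/\eta}\,\frac\Delta{\epsilon^2}\le CW^2\sqrt{J\ell}\,\frac\Delta{\epsilon^2}.\qquad\blacksquare$$

### The proof of Theorem 4.3

We begin with a lemma that constructs the chain. Given an integer $T\ge1$ and a number $R\ge e$, put

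$$M=\Big\lfloor\sqrt{1+(\log R)/J}\Big\rfloor,\qquad N=T(M+1).$$

**Lemma A.1.** *For every $R_0\ge1$ there are $\tau\in(0,1/2)$ and a smooth function $h(z,\tilde z)$ on $\mathbb R^N\times\mathbb R^N$ such that, with $H(z)=h(z,z/J)$:*

1. *$\|\nabla h\|\le C(\sqrt T+R^2)$ and $\|\nabla_z^2h\|,\|\nabla_{\tilde z}^2h\|\le C$.*
2. *$H(0)-\inf H\le CT$ and $\langle z,\nabla H(z)\rangle\ge-CT$.*
3. *If $\|z\|\le2R_0$ and $z_N<1$, then $\|\nabla H(z)\|\ge1/40$.*
4. *For each $k\ge1$, on the set where $|z_j|,|\tilde z_j|<\tau$ for all $j\ge k$, the function $h$ does not depend on the coordinates with index $j>k$.*

*Proof.* **The relays.** Order the coordinates lexicographically as $z_{t,i}$, with $1\le t\le T$ and $0\le i\le M$. Write $a_t=z_{t,0}$, $b_t=z_{t,M}$ and $b_0=1$. Let $\mu_0=\mu_M=M^{-1/2}$, and let $\mu_i=1$ otherwise. Define

$$(Az)_{t,i}=\mu_iz_{t,i}-\mu_{i-1}z_{t,i-1},\qquad1\le i\le M.$$

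Then

$$\|A\|\le2,\qquad|b_t-a_t|\le M\|Az\|,\qquad\|p\|\le\sqrt2M\|A^\top p\|.\tag{7}$$

The second bound follows from $b_t-a_t=\sqrt M\sum_i(Az)_{t,i}$. For the third, put $g=A^\top p$. Then $p_{t,i}=-\sqrt Mg_{t,0}-\sum_{0<j<i}g_{t,j}$, so $p_{t,i}^2\le2M\sum_jg_{t,j}^2$.

Let $k_t$ be the vector supported on stage $t$ whose entries are $1$ at the two ends and $M^{-1/2}$ in between. Then $Ak_t=0$ and $\|k_t\|^2\le3$.

**The links between stages.** Fix smooth functions as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, $\Phi'$ has compact support, and $\Phi'=1$ on $[-1,2]$.
- $\Gamma\ge0$ is nonincreasing, equals $0$ on $[-1/2,\infty)$, and has $\Gamma'=-1$ on $(-\infty,-1]$.

Put

$$V(z)=\sum_{t=1}^T\big[\Gamma(a_t)-\Psi(b_{t-1})\Phi(a_t)\big].$$

All partial derivatives of $V$ are nonpositive. The summands involve disjoint coordinates, so

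$$\|\nabla V\|\le C\sqrt T,\quad\|\nabla^2V\|\le C,\quad V(0)-\inf V\le CT,\quad\langle z,\nabla V\rangle\ge-CT.\tag{8}$$

The last bound uses $a\Gamma'(a)\ge0$ and the compact supports of $\Psi'$ and $\Phi'$.

**The springs.** Fix a smooth nonincreasing $\zeta$ with $\zeta=1$ on $(-\infty,1]$, $\zeta=0$ on $[2,\infty)$ and $|\zeta'|\le2$. For a small $\delta\le\min\{1/R,1/N\}$, define

$$\omega(s)=\frac{\log R}6\,\zeta\Big(\frac{\log s}{\log R}\Big),\qquad\chi(s)=\zeta\Big(\frac{\log s}{\log\delta}\Big).$$

The function $\omega$ is constant on $[0,R]$ and vanishes on $[R^2,\infty)$. The function $\chi$ is nondecreasing, vanishes on $[0,\delta^2]$ and equals $1$ on $[\delta,\infty)$. Moreover,

$$|s\omega'|\le\tfrac13,\qquad|s^2\omega''|\le C,\qquad|s\chi'|+|s^2\chi''|\le C/\log R.$$

For $p,\tilde p\in\mathbb R^{TM}$, write $s_j=p_j^2+\tilde p_j^2$ and set

$$S=\sum_js_j\chi(s_j),\qquad B=\sum_jp_j\tilde p_j\chi(s_j),\qquad E=R\sqrt{R^2+S}-R^2+\omega(S)B.$$

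Our function is

$$h(z,\tilde z)=V(z)+E(Az,A\tilde z).$$

**Property 1.** We have $\sum_js_j\le S+1$ and $|B|\le S/2$. Direct differentiation gives

$$\|\nabla S\|+\|\nabla B\|\le C\sqrt{S+1},\qquad\|\nabla_p^2S\|\le C.$$

The matrix $\nabla_p^2B$ is diagonal with entries $6p_j\tilde p_j\chi'(s_j)+4p_j^3\tilde p_j\chi''(s_j)$. Its norm is thus at most $C/\log R$. Now

$$\nabla_p^2(\omega B)=\omega\nabla_p^2B+\omega'\big(\nabla_pS\nabla_pB^\top+\nabla_pB\nabla_pS^\top+B\nabla_p^2S\big)+\omega''B\,\nabla_pS\nabla_pS^\top.$$

The first term is bounded because $\omega\le\log R$. The others vanish unless $S\ge R$, and there they are bounded by the estimates on $s\omega'$ and $s^2\omega''$.

The estimates on $S$ also show that $R\sqrt{R^2+S}$ has a bounded $p$-Hessian and a gradient of norm at most $CR$. The gradient of $\omega(S)B$ is supported on $S\le R^2$ and has norm at most $CR\log R\le CR^2$. The function $E$ is symmetric in $p$ and $\tilde p$. Together with (7) and (8), this proves property 1.

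**Property 2.** When $\tilde p=p/J$, we have $B=\frac J{J^2+1}S$. Thus $E=\psi(S)$, where

$$\psi(s)=R\sqrt{R^2+s}-R^2+\frac J{J^2+1}\,s\,\omega(s).$$

For $s\le R^2$ we have $\psi'(s)\ge\frac16+\frac{\omega(s)}{2J}$. For $s\ge R^2$ we have $\sqrt s\,\psi'(s)\ge R/(2\sqrt2)$. Since $M^2\le1+(\log R)/J\le R$, it follows that $\psi'\ge M^2/12$ on $[0,R]$ and that $\sqrt s\,\psi'\ge M/6$ on $[R,\infty)$. In all cases,

$$\sqrt s\,\psi'(s)\ge\tfrac1{12}\min\{M^2\sqrt s,\,M\}.\tag{9}$$

In particular $\psi$ is nondecreasing, with $\psi(0)=0$. Also $S$ is nondecreasing along rays from the origin. Property 2 now follows from (8).

**Property 3.** First consider $H_0(z)=V(z)+\psi(\gamma\|Az\|^2)$, which corresponds to $\chi\equiv1$. Suppose that $b_T<1$ and that $g=\nabla H_0(z)$ satisfies $\|g\|<1/36$.

Since $Ak_t=0$, we have $\langle k_t,g\rangle=\partial_{a_t}V+\partial_{b_t}V$. Both terms are nonpositive, and $V$ depends on no other coordinate of stage $t$. Therefore

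$$\|\nabla V\|^2\le\sum_t\langle k_t,g\rangle^2\le3\|g\|^2.$$

It follows that $\|g-\nabla V\|\le3\|g\|<1/12$. On the other hand, (7) and (9) with $s=\gamma\|Az\|^2$ give

$$\|g-\nabla V\|=2\gamma\psi'(s)\|A^\top Az\|\ge\frac{\sqrt s\,\psi'(s)}M\ge\frac1{12}\min\Big\{\max_t|b_t-a_t|,\,1\Big\}.$$

So $|b_t-a_t|<1$ for all $t$. Take the first $t$ with $b_t<1$. Then $\Psi(b_{t-1})=1$ and $a_t<2$, which gives $\partial_{a_t}V=\Gamma'(a_t)-\Phi'(a_t)\le-1$. This contradicts the bound on $\nabla V$. Hence $\|\nabla H_0\|\ge1/36$ whenever $z_N<1$.

Restoring $\chi$ changes $S$ by at most $N\delta$ and $\nabla S$ by at most $C\sqrt{N\delta}$. Thus $\nabla H\to\nabla H_0$ uniformly on $\|z\|\le2R_0$ as $\delta\to0$. We fix $\delta$ small enough to obtain property 3. The constants in properties 1 and 2 do not depend on this choice.

**Property 4.** Take $\tau=\delta/4$. A spring that involves an index greater than $k$ has both its indices at least $k$. On the stated set it therefore has $s_j<\delta^2$, and it contributes nothing to $S$ or $B$. Likewise, a summand of $V$ that involves an index greater than $k$ has $|b_{t-1}|,|a_t|<1/2$, and so it vanishes. $\blacksquare$

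We now prove the theorem.

**Step 1: embedding the chain.** Let $R_0=C_2J(T+R^2)$, with $C_2$ a large absolute constant. By rescaling fixed profiles, choose smooth nondecreasing functions $\varpi,\xi$ such that:

- $\varpi(r)=r$ for $r\le2R_0$, $\varpi\le3R_0$, and $\varpi$ is constant for $r\ge4R_0$;
- $\xi=0$ on $[0,R_0]$, $\xi'\le1$, and $\xi'=1$ on $[2R_0,\infty)$.

The map $\Pi(y)=\varpi(\|y\|)\,y/\|y\|$ on $\mathbb R^d$ satisfies $\|D\Pi\|\le C$ and $\|D^2\Pi\|\le C/R_0$. For a $d\times N$ matrix $O$ with orthonormal columns $o_1,\dots,o_N$, define

$$h_O(y,\tilde y)=h\big(O^\top\Pi(y),\,O^\top\Pi(J\tilde y)/J\big)+\xi(\|y\|).$$

By property 1 and the choice of $R_0$, the gradient of $h_O$ has norm at most $C(\sqrt T+R^2)$. Its two unmixed Hessians are bounded by an absolute constant $C_3$. Its restriction to $\tilde y=y/J$ is

$$H_O(y)=H(O^\top\Pi(y))+\xi(\|y\|),$$

which has initial gap at most $CT$. We claim that

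$$\langle o_N,\Pi(y)\rangle<1\quad\Longrightarrow\quad\|\nabla H_O(y)\|\ge1/160.\tag{10}$$

Put $r=\|y\|$ and $z=O^\top\Pi(y)$. If $\xi'(r)<1/80$, then $r<2R_0$ and $\Pi$ is the identity near $y$. Property 3 then gives $\|\nabla H_O\|\ge1/40-1/80$. Otherwise $r\ge R_0$, and by property 2 the radial derivative of $H_O$ is

$$\frac{\varpi'(r)}{\varpi(r)}\langle z,\nabla H(z)\rangle+\xi'(r)\ge-\frac{CT}{R_0}+\frac1{80}\ge\frac1{160}.$$

**Step 2: scaling.** Use the followers of Section 5. For a small absolute constant $c_1$, set

$$R=(W/\epsilon)^{1/4},\qquad T=\Big\lfloor\frac{c_1JW^2\Delta}{\epsilon^2}\Big\rfloor,\qquad\alpha=\frac J{2C_3},\qquad\sigma=\frac{200\epsilon}{\alpha U},$$

and define

$$f_1=\alpha\sigma^2h_O(u/\sigma,v/\sigma).$$

The hypotheses of the theorem ensure that $R\ge e$ and $T\ge1$. The unmixed second derivatives of $f_1$ are at most $J/2$. Since $\Delta\le J$, its first derivatives are at most

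$$C\frac\epsilon W(\sqrt T+R^2)\le C\big(\sqrt{c_1}\,J+\sqrt{\epsilon/W}\big)\le J/2.$$

By (1), $F(x)=\alpha\sigma^2H_O(Ux/\sigma)$. Its initial gap is at most $C\epsilon^2T/(JW^2)\le\Delta/2$. The problem therefore lies in $\mathcal P(n,J,\Delta)$. By (10),

$$\langle o_N,\Pi(Ux/\sigma)\rangle<1\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\tfrac54\epsilon.\tag{11}$$

The length of the chain satisfies

$$N\ge T\sqrt{1+\frac{\log(W/\epsilon)}{4J}}\ge c\,W^2\sqrt{J\ell}\,\frac\Delta{\epsilon^2}.$$

**Step 3: each query reveals at most one column.** Consider an algorithm that makes fewer than $N$ queries, and fix its random seed. Pad its run to $N-1$ queries, and regard $X(\hat x)$, for its output $\hat x$, as query $N$. Choose $O$ uniformly at random.

In an auxiliary run, answer query $k$ using the matrix $(o_1,\dots,o_k,0,\dots,0)$ in place of $O$. Query $k$ of this run determines two vectors,

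$$y^k=\Pi(u/\sigma),\qquad\tilde y^k=\Pi(Jv/\sigma)/J.$$

They have norm at most $3R_0$ and depend only on $o_1,\dots,o_{k-1}$. Given those columns, each $o_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound show that

$$|\langle o_j,y^k\rangle|,\ |\langle o_j,\tilde y^k\rangle|<\tau\qquad\text{for all }1\le k\le j\le N,\tag{12}$$

except with probability at most $18N^2R_0^2/(\tau^2(d-N))$. We choose $d$ so that this is at most $1/10$.

On the event (12), property 4 shows that the true $f_1$ and its $k$-th truncation agree in a neighborhood of query $k$. All their derivatives agree there. By induction, the true run equals the auxiliary run. By (11), its output is not $\epsilon$-stationary.

Averaging over the seed, there is a fixed $O$ for which the algorithm fails with probability at least $9/10$.

**Step 4: analytic objectives.** Suppose the algorithm is deterministic and uses derivatives up to order $p\ge1$. Take an $f_1$ as above on which it fails, and convolve it with a Gaussian whose variance tends to zero.

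The convolution is analytic and keeps the derivative bounds $J/2$. Since $f_1$ is smooth and Lipschitz, the convolution converges to $f_1$ uniformly, and its derivatives of every order converge on compact sets.

By Hermite interpolation, we can add a polynomial multiple of $\exp(-\sum_i\|x_i\|^2)$ that restores all derivatives up to order $p$ at the finitely many queries, including $X(\hat x)$. The polynomial has fixed degree and its coefficients tend to zero. The correction therefore tends to zero in $C^2$, uniformly on the whole space.

Step 2 left a factor of two in each bound, so for small variance the corrected problem lies in $\mathcal P(n,J,\Delta)$. The algorithm receives the same answers and returns the same point, at which $\nabla F$ is unchanged. $\blacksquare$
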